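# Spherical $t_\epsilon$-Designs with Fewer than $t^2/2$ Points for Every $\epsilon>0$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spherical $t_\epsilon$-design is a cubature rule on the two-sphere that is exact through degree $t$ and whose weights differ from equal weights by at most a factor $1-\epsilon$. We prove that, for each fixed $\epsilon\in(0,1)$ and all sufficiently large $t$, such a design exists with exactly $N$ points for every $N\ge 0.404\,t^2$. Thus arbitrarily little freedom in the weights takes the number of points a fixed proportion below $t^2/2$, the parameter count for equal weights. This confirms, for large $t$, a conjecture of Chen, Du and Zhou. The nodes are quasi-uniform, and the moment equations have full rank at the solution. The threshold on $t$ is not effective, and the case $\epsilon=0$ is not covered.

**Keywords:** spherical design, positive cubature, nonlinear least squares, sampling inequality

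**AMS subject classifications:** 65D32, 05B30, 41A55

## 1 Introduction

We study the solvability of the moment system

$$\sum_{i=1}^N w_i\,p(\mathbf x_i)=\int_{\mathbb S^2}p\,d\omega\qquad\text{for all }p\in\mathbb P_t \tag{1}$$

under the constraints

$$\mathbf x_i\in\mathbb S^2,\qquad \frac{4\pi}{N}(1-\epsilon)\le w_i\le\frac{4\pi}{N}(1-\epsilon)^{-1}. \tag{2}$$

Here $\mathbb P_t$ is the space of spherical polynomials of degree at most $t$, and $\omega$ is surface measure. Chen, Du and Zhou [2] call a solution a *spherical $t_\epsilon$-design*. They compute solutions by a nonsmooth least squares method aimed at problems with zero residual, which raises the question of when the residual can be zero. Supported by experiments with $t=21$ and $t=25$, they conjectured that $N$ can be less than $(t+1)^2/2$.

System (1) has $(t+1)^2$ equations. A node carries two unknowns if $\epsilon=0$ and three if $\epsilon>0$, which suggests the thresholds $t^2/2$ and $t^2/3$. This count ignores the size of the box (2). It does not say whether a very small box is of any use.

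**Equal weights.** For $\epsilon=0$, the solutions are the spherical $t$-designs of Delsarte, Goethals and Seidel [5]. Hardin and Sloane [8] conjectured that $(1/2+o(1))t^2$ points suffice. Bondarenko, Radchenko and Viazovska [1] proved the bound $O(t^2)$. Guo, Li and Wang [7] recently obtained $(t+1)^2$ points for every $t$. Xu and Xu [11] obtained every $N\ge ct^2$ for $c>4/(\pi\sqrt3)\approx0.735$ and large $t$, and announced a refinement to about $0.616$. To our knowledge, these are also the best available bounds for small positive $\epsilon$.

**Unequal weights.** The product Gauss rule has about $t^2/2$ nodes, but the ratio of its smallest weight to its largest tends to zero. The count $t^2/3$ goes back to McLaren [10]. Cheng and Yu [3] constructed positive rules with $(13/32+o(1))t^2$ nodes, without a bound on the weight ratio. Zhou and Chen [13] studied $t_\epsilon$-designs obtained from interval enclosures of $t$-designs.

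Our main result is the following.

**Theorem 1.** *For every $\epsilon\in(0,1)$ there exist $t_0$ and $\epsilon'>0$ with the following properties. If $t\ge t_0$ and $N\ge0.404\,t^2$, then there is a spherical $t_\epsilon$-design with exactly $N$ points such that*

*(a) the geodesic distances between nodes are at least $3.1/\sqrt N$, and the covering radius is at most $2.6/\sqrt N$;*

*(b) the inequalities in (2) are strict, and the Jacobian of (1) with respect to the nodes and weights has rank $(t+1)^2$.*

*The same holds with $(1+g)\,d\omega$ in place of $d\omega$ in (1), for every real measurable $g$ with $\|g\|_\infty\le\epsilon'$.*

The coefficient $0.404$ does not depend on $\epsilon$. It is below the coefficient conjectured for equal weights, and slightly below $13/32=0.40625$. The last assertion of the theorem yields measures for which the optimal coefficient provably jumps at $\epsilon=0$.

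**Corollary 2.** *(a) There are positive rules of degree $t$ with $\lceil0.404\,t^2\rceil$ nodes, for all large $t$, such that $\max w_i/\min w_i\to1$ as $t\to\infty$.*

*(b) Fix $\epsilon\in(0,1)$. There are continuous functions $g$ of mean zero, arbitrarily small in the uniform norm, with the following property. For the measure $(1+g)\,d\omega$, rules of degree $t$ satisfying (2) exist with $\lceil0.404\,t^2\rceil$ nodes for all large $t$, whereas every equal-weight rule of degree $t$ has at least $t(t+2)/2$ nodes.*

As in [1, 11], we build an almost exact rule and then correct it. When $\epsilon$ is small, the initial rule must have almost equal weights and be nondegenerate everywhere, so no exceptional polar region can be allowed. We arrange the nodes in rows on the six faces of a spherical cube. Sliding the rows against one another removes the degeneracy inside each face. The main difficulty is at the edges, where slides in two directions must be exchanged without losing exactness or rank.

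Several ingredients have precedents. Row slides are known in physics as stacked-slider phases [12]. The use of weak limits to prove sampling inequalities is due to Beurling, and was carried to the sphere in [9]. Xu and Xu [11] also use rows on a spherical cube, and a maximal function argument like the one in Section 2.

Section 2 reduces Theorem 1 to two properties of planar limits. Section 3 constructs planar configurations with these properties. Section 4 assembles them on the sphere and proves Theorem 1 and Corollary 2.

We write $e(x)=e^{2\pi \mathrm ix}$ and $\hat f(\xi)=\int f(x)e(-\xi\cdot x)\,dx$. The closed disc of radius $\lambda$ about the origin is $D_\lambda$. A *double zero* of $f$ is a point where $f$ and $\nabla f$ vanish.

## 2 A correction theorem

Let $\mathbb S_R=R\,\mathbb S^2$, with geodesic distance $d$. A *configuration* on $\mathbb S_R$ or in the plane is a measure $\mu=\sum_{x\in X}w_x\delta_x$ whose weights lie in $[1/2,2]$ and whose nodes are at least $1/2$ apart. For compact $E\subset\mathbb R^2$, let $\mathcal S(E)$ be the space of Schwartz functions with $\operatorname{supp}\hat f\subset E$.

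**Definition 3.** *A planar configuration $\mu$ is* exact on $E$ *if $\int f\,d\mu=\int f\,dx$ for all $f\in\mathcal S(E)$. A set, or a configuration supported on it, is* determining on $E$ *if no nonzero $f\in\mathcal S(E)$ has a double zero at all its points.*

Let $\mu_n$ be configurations on $\mathbb S_{R_n}$, where $R_n\to\infty$. Choose points $z_n$ and write $\mu_n$ in normal coordinates at $z_n$. Along a subsequence, the nodes and weights converge on bounded sets to a planar configuration. We call any configuration obtained in this way a *local limit*.

**Theorem 4.** *Let $0<\lambda_0<\lambda_1$ and $t_n=\lfloor2\pi\lambda_0R_n\rfloor$. Suppose that every local limit of $\mu_n$ is exact and determining on $D_{\lambda_1}$. For each $\delta>0$ there are $n_0$ and $\epsilon'>0$ such that the following holds for $n\ge n_0$ and $\|g\|_\infty\le\epsilon'$. By changing each node and weight of $\mu_n$ by at most $\delta$, one obtains a rule that is exact on $\mathbb P_{t_n}$ for $(1+g)\,d\omega$, and at which the moment map has surjective derivative.*

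*Proof.* Fix a smooth $\varphi\ge0$ equal to $1$ on $[0,1]$ and $0$ on $[2,\infty)$. For fixed $\kappa>0$, the kernel

$$K_\kappa(x,y)=\sum_l\varphi\Big(\frac l{\kappa R}\Big)\frac{2l+1}{4\pi R^2}P_l\Big(\frac{x\cdot y}{R^2}\Big),$$

with $P_l$ the Legendre polynomial, has degree at most $2\kappa R$ and reproduces polynomials of degree at most $\kappa R$. The standard localization estimate [4, Section 2.6] states that, for all $k$ and $M$ and uniformly in large $R$,

$$|\nabla_x^kK_\kappa(x,y)|\le C_{\kappa,k,M}(1+d(x,y))^{-M}.$$

For $p\in\mathbb P_{t_n}$ put $p^*(z)=\max_x|p(x)|(1+d(x,z))^{-3}$. Reproducing $p$ with $K_{2\pi\lambda_0}$ gives

$$|\nabla^kp(x)|\le C_k(1+d(x,z))^3p^*(z),\qquad p^*(z)\le C\int\frac{|p(y)|\,d\omega(y)}{(1+d(y,z))^3}.$$

Hence $\|p^*\|_1\le C_*\|p\|_1$. Since the nodes $X_n$ are separated, we also get

$$\sum_{x\in X_n}\ \sup_{d(x,y)\le1}\big(|p|+|\nabla p|+|\nabla^2p|\big)(y)\le C\|p\|_1. \tag{3}$$

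Let $L=K_{\pi(\lambda_1-\lambda_0)}$. Then $\int L(x,z)\,d\omega(z)=1$, and $L(z,z)$ is bounded below by a positive constant.

Suppose that $p_n\in\mathbb P_{t_n}$ and $p_n^*(z_n)=1$. The functions $f_n=p_nL(\cdot,z_n)$ and their derivatives decay rapidly away from $z_n$, uniformly in $n$. In normal coordinates, a subsequence therefore converges to a Schwartz function $f$. Since $\deg f_n\le2\pi\lambda_1R_n$, passage to the limit gives $\|\Delta^kf\|_2\le(2\pi\lambda_1)^{2k}\|f\|_2$ for every $k$. Thus $f\in\mathcal S(D_{\lambda_1})$.

This compactness has two consequences. First, exactness of the local limits shows that the integration error of $\mu_n$ on $pL(\cdot,z)$ is $o(1)\,p^*(z)$, uniformly in $p$ and $z$. Integrating in $z$, we obtain

$$\Big|\int p\,d\mu_n-\int p\,d\omega\Big|\le o(1)\|p\|_1. \tag{4}$$

Second, there is an $M$ such that, for all large $n$ and all $p$ and $z$,

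$$|p(z)|\le\frac{p^*(z)}{2C_*}+M\sum_{x\in X_n,\ d(x,z)\le M}\big(|p(x)|+|\nabla p(x)|\big).$$

Otherwise, counterexamples with $M\to\infty$ and $p_n^*(z_n)=1$ would give $f\in\mathcal S(D_{\lambda_1})$ with $f(0)\ne0$ and a double zero at every node of a local limit. Integrating the inequality in $z$ yields

$$\|p\|_1\le C\sum_{x\in X_n}\big(|p(x)|+|\nabla p(x)|\big). \tag{5}$$

Let $v=(\rho_x,u_x)_{x\in X_n}$ consist of real numbers and tangent vectors, with the maximum norm. Define a functional on the real space $(\mathbb P_{t_n},\|\cdot\|_1)$ by

$$\mathcal F(v)p=\sum_x(w_x+\rho_x)\,p(\exp_xu_x)-\int p\,(1+g)\,d\omega.$$

By (4), $\|\mathcal F(0)\|\le o(1)+\epsilon'$. By (5) and the Hahn–Banach theorem, every functional $y$ has a preimage under $J=D\mathcal F(0)$ of norm at most $C_1\|y\|$, where $C_1$ is independent of $n$. By (3), there is $\delta_1\in(0,\delta]$, independent of $n$, such that $\|D\mathcal F(v)-J\|\le1/(2C_1)$ for $\|v\|\le\delta_1$. In particular, $D\mathcal F(v)$ is surjective on this ball.

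We now use the iteration of Graves [6]. Start at $v_0=0$, and obtain $v_{k+1}$ by subtracting from $v_k$ such a preimage of $\mathcal F(v_k)$. Each step at least halves $\|\mathcal F\|$. If $2C_1\|\mathcal F(0)\|\le\delta_1$, the iterates stay in the ball and converge to a zero of $\mathcal F$. $\square$

## 3 Periodic configurations in the plane

From now on,

$$\lambda^2=0.788,\qquad q=1000,\qquad\Gamma=q^{-1}\mathbb Z^2.$$

*Periodic* means of period $q$ in each variable. We write $(x,y)$ for points of the plane and $n=(i,j)$ for points of $\mathbb Z^2$. Rows are horizontal and columns are vertical. For $11/12\le r\le5/4$ and $\theta\in\mathbb R$, let

$$E(r,\theta)=\{\xi:\ \xi_1^2/r+r(\xi_2+\theta\xi_1)^2\le\lambda^2\}.$$

This is $D_\lambda$ in the coordinates of a lattice of density one whose rows are $r^{-1/2}$ apart.

A *pattern* of an ellipse $E$ is a set $A=\Gamma\cap(E-k)$ with $k\in[0,1]^2$. The ellipses with $|\theta|\le1/2$ have only finitely many patterns altogether, and the word will refer only to these. Let $\mathcal T(A)$ be the space of trigonometric polynomials with frequencies in $A$.

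A coset in $\Gamma/\mathbb Z^2$ is *full* for $A$ if it contains four points of $A$. It is *horizontal* if its points in $A$, if any, lie on one horizontal line, and *vertical* if they lie on one vertical line. These cosets index the Fourier coefficients of periodic functions on $\mathbb Z^2$.

The functions

$$W(r)=1-\lambda\sqrt r,\qquad S(r)=1-\sqrt{\lambda^2r-r^2/4},\qquad \ell(r)=\frac{\sqrt{4\lambda^2r-1}}r-1$$

are positive and decreasing on $[11/12,5/4]$. Squaring verifies that

$$\begin{gathered}
\ell(11/12)<0.4995,\qquad \ell(12/11)<0.432,\qquad \ell(1.24)<0.376,\\
S(11/12)>0.284,\quad W(11/12)>0.150,\qquad S(1)>0.266,\quad W(1)>0.112.
\end{gathered} \tag{6}$$

**Lemma 5.** *Let $A=\Gamma\cap(E-k)$, where $E=E(r,\theta)$ and $|\theta|\le1/2$.*

*(a) The points of $A$ in any coset are among the vertices of a unit square with sides parallel to the axes.*

*(b) We have $|\xi_1|\le1-W(r)$ on $E$. If $k=0$, then $\operatorname{dist}(\xi_1,\mathbb Z)\ge S(r)$ on every full coset.*

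*(c) For each $\kappa\in q^{-1}\mathbb Z$ there is $\sigma\in q^{-1}\mathbb Z$, with $|\sigma|\le\ell(r)+1/q$, such that translation by $(0,\sigma)$ takes every full coset with $\xi_1\equiv\kappa\pmod 1$ to a horizontal coset.*

*(d) If $0\ne f\in\mathcal T(A)$ has a double zero at every point of $\mathbb Z^2$, then $f_{xx}=f_{yy}=0$ on $\mathbb Z^2$. Moreover, $h=f_{xy}|_{\mathbb Z^2}$ is nonzero, and its Fourier coefficients are supported on full cosets.*

*Proof.* (a) At an integer vector with a coordinate of modulus at least $2$, the quadratic form defining $E$ is at least

$$\min\{4/r,\ 4r,\ 1/r+9r/4\}\ge\frac{12}{11}+\frac{33}{16}>4\lambda^2.$$

Such a vector is not a difference of two points of $E$.

(b) The vertical chord of $E$ at $\xi_1$ has length $2\sqrt{\lambda^2r-\xi_1^2}/r$. This gives the first assertion. A full coset requires chords of length at least $1$ at both $\xi_1$ and $\xi_1+1$, which forces $S(r)-1\le\xi_1\le-S(r)$.

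(c) We may assume that such a full coset exists. Then exactly two of the lines $\xi_1\in\kappa+\mathbb Z$ meet $E-k$, and they are adjacent. Let the chords be $[y_1,y_1']$ and $[y_2,y_2']$. Each has length at least $1$. Since chord length is an even concave function on $E$, their total length is at most $2+2\ell(r)$.

The lower side of a full square has its height in the interval $I_1$ below, and every coset with a height in $I_2$ is horizontal:

$$I_1=[\max y_l,\ \min y_l'-1],\qquad I_2=(\max y_l'-1,\ \min y_l+1).$$

Put $d_+=\max y_l'-\max y_l-1$ and $d_-=\min y_l'-\min y_l-1$. Then $d_\pm\ge0$ and $d_++d_-\le2\ell(r)$. Also $I_1+\sigma\subset I_2$ whenever $d_+<\sigma<1-d_-$. By (6), this interval of shifts is longer than $1/q$.

If $d_+\le d_-$, take the least multiple of $1/q$ in the interval. Otherwise take the greatest one and subtract $1$.

(d) Distinct cosets give independent characters of $\mathbb Z^2$. The coefficients of $f$ in each coset therefore satisfy $\sum f_\gamma(1,\gamma)=0$. Any three vertices of a square are affinely independent, so $f$ is a linear combination of the functions

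$$e(\gamma_1x+\gamma_2y)(1-e(x))(1-e(y)),$$

one for each full coset. The assertions follow. $\square$

For a small real periodic function $v=(\rho,a,b)$ on $\mathbb Z^2$, put $u=(a,b)$ and

$$\mu_v=\sum_n(1+\rho(n))\,\delta_{n+u(n)},\qquad F(v)f=\big\langle(1+\rho(n))f(n+u(n))\big\rangle-f_0 .$$

Here $f$ is a periodic trigonometric polynomial with constant term $f_0$, and $\langle\cdot\rangle$ is the mean over one period of $\mathbb Z^2$. By Poisson summation, $\mu_v$ is exact on $E$ if $F(v)$ vanishes on $\mathcal T(\Gamma\cap E)$.

This holds on $E(r,\theta)$ for every *row slide* $v=(0,a(j),0)$. Indeed, summation in $i$ removes the frequencies with $\gamma_1\ne0$, because $|\gamma_1|<1$. Summation in $j$ then removes those with $\gamma_2\neq0$, because $r>\lambda^2$. The same applies to *column slides* $(0,0,b(i))$ on the transposed ellipses.

**Example 1.** The square lattice is exact on $D_\lambda$ but not determining. The function $\sin\pi x\sin\pi y$ has a double zero at each node, and its frequencies lie in the interior of $D_\lambda$. Either of the slides $a=\eta(-1)^j$ and $b=\eta(-1)^i$ destroys these double zeros. Used together, however, they produce an error proportional to $\langle(-1)^{i+j}ab\rangle=\eta^2$, which cannot be removed by the linearization at the lattice. We shall avoid such errors by taking $b=c(i)/p(i)$ and multiplying $a$ by $p(i)$, so that $ab$ has only low horizontal frequencies.

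**Definition 6.** *A periodic function $a$ on $\mathbb Z^2$ is* row-effective *for a pattern $A$ if, for every nonzero periodic $h$ with Fourier coefficients supported on full cosets, $ah$ has a nonzero coefficient at a horizontal coset.* Column-effective *is defined in the same way with vertical cosets.*

Both conditions are open, and both are vacuous if there is no full coset.

**Lemma 7.** *There are a real periodic sequence $\alpha$ and real periodic trigonometric polynomials $c_r$ and $p_r>0$ in one variable, depending continuously on $r\in[12/11,5/4]$, with the following properties. Put $\beta_r=c_r/p_r$.*

*(a) The function $[1+\kappa(p_r(i)-1)]\,\alpha(j)$ is row-effective for every pattern, for all $r$ and all $\kappa\in[0,1]$.*

*(b) For each pattern $A$, consider the values of $r\in[12/11,5/4]$ for which $A$ is a pattern of some $E(r,\theta)$ with $|\theta|\le1/2$. The corresponding functions $\beta_r(j)$ lie in a compact set of functions that are row-effective for $A$.*

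*(c) The frequencies of $c_r$ and $p_r$ are at most $0.284$ and $0.150$ in modulus, respectively. For $r\ge1.245$ they are at most $0.266$ and $0.112$.*

*Proof.* Multiplication by a function of $j$ preserves $\xi_1$ modulo $1$. Its row-effectiveness therefore amounts to the injectivity of one matrix for each residue of $\xi_1$. By Lemma 5(c), each of these matrices is injective for some function $e(\sigma j)$ with $|\sigma|\le\ell(r)+1/q$. It thus has a maximal minor that is a nonzero polynomial in the values of the function. There are finitely many matrices, so a generic real $\alpha$ is row-effective for all patterns.

Now consider quotients $c/p$, where the frequencies of $c$ and $p$ are bounded by $S,W\in q^{-1}\mathbb Z$. With complex coefficients, these quotients include every $e(\sigma j)$ with $\sigma\in q^{-1}\mathbb Z$ and $|\sigma|\le S+W$. If $S+W\ge\ell(r)+1/q$, each of the minors for $E(r,\theta)$ is therefore a nonzero rational function of the coefficients. It is then nonzero on an open dense set of pairs of real trigonometric polynomials.

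By (6), the bounds $(0.266,0.112)$ suffice for all $r\ge1.24$. Choose such a generic pair, with $p$ so close to $1$ that (a) holds. The bounds $(0.284,0.150)$ suffice for all $r\ge12/11$. Choose a generic pair with these bounds very close to the first pair. Every pair on the segment between them then satisfies (a) and is row-effective for all patterns with $r\ge1.24$.

Use the second pair for $r\le1.24$ and the first for $r\ge1.245$, and interpolate linearly in between. $\square$

**Lemma 8.** *Let $A$ be a pattern. Let $\mathcal K$ be a compact set of real periodic pairs $u=(a,b)$, in each of which $a$ is row-effective or $b$ is column-effective for $A$. There is $c>0$ such that, if $0<\eta\le c$, $u\in\mathcal K$ and $u'$ is periodic with $\|u'-\eta u\|\le c\eta$, then*

$$\max_n\big(|f|+|\nabla f|\big)(n+u'(n))\ge c\eta\|f\|\qquad\text{for all }f\in\mathcal T(A).$$

*Proof.* Otherwise there are $\eta_\nu\to0$, displacements with $u'_\nu/\eta_\nu\to(a,b)\in\mathcal K$, and $f_\nu\to f\ne0$, such that the left side is $o(\eta_\nu)$. The limit $f$ has double zeros on $\mathbb Z^2$. Let $h$ be as in Lemma 5(d). Taylor expansion gives, on $\mathbb Z^2$,

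$$f_\nu=o(\eta_\nu),\qquad\nabla f_\nu=-\eta_\nu(bh,\ ah)+o(\eta_\nu).$$

At a horizontal coset, the Fourier coefficient of $\partial_yf_\nu|_{\mathbb Z^2}$ is a fixed multiple of that of $f_\nu|_{\mathbb Z^2}$. Hence the coefficient of $ah$ there is zero. Likewise, the coefficients of $bh$ vanish at all vertical cosets. This contradicts the hypothesis. $\square$

The next lemma will allow us to join different arrangements of rows along a row.

**Lemma 9.** *Let $X$ be a periodic set with finitely many points per period. Suppose that, for every pattern $A$ of $E$, no nonzero element of $\mathcal T(A)$ has a double zero at all points of $X$. Then the part of $X$ in any half-plane $y>y_0$ or $y<y_0$ is determining on $E$.*

*Proof.* Let $f\in\mathcal S(E)$ have double zeros on such a part. For $z\in X$, Poisson summation gives

$$f^k(z):=q^{-2}\sum_{\gamma\in\Gamma}\hat f(k+\gamma)e(\gamma\cdot z)=\sum_{n\in q\mathbb Z^2}f(z+n)\,e(-k\cdot(z+n)).$$

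Fix a real $k_1$. The series on the right, and the series for its gradient in $z$, are one-sided in $n_2$. So $f^k(z)$ and $\nabla f^k(z)$ extend continuously to holomorphic functions of $k_2$ on a half-plane, which is the same for all $z\in X$.

Suppose that $\hat f(k_1,\cdot)\ne0$. Let $k_2^0$ be the largest point of its support, and put $k^0=(k_1,k_2^0)$. For real $k$ near $k^0$, the frequencies of $f^k$ lie in $\Gamma\cap(E-k^0)$, which is an integer translate of a pattern. By hypothesis, $\hat f(k)$ is then a fixed linear combination of finitely many of the values $f^k(z)$ and components of $\nabla f^k(z)$.

Near $k_2^0$, the function $\hat f(k_1,\cdot)$ is therefore the boundary value of a holomorphic function. It vanishes to the right of $k_2^0$, so by the reflection principle it vanishes near $k_2^0$. This is a contradiction. $\square$

We now describe the lattices to be used along the edges of the cube. Let $s_0=1/\sqrt3$. For $|s|\le s_0$, put

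$$r_1(s)=\max\Big\{\frac{11}{12},\ \frac45(1+s^2),\ 2|s|\Big\},\qquad r_2(s)=\frac{1+s^2}{r_1(s)},$$

$$E_s=\{\xi:\ r_2\xi_1^2+2s\xi_1\xi_2+r_1\xi_2^2\le\lambda^2\}.$$

Then $2|s|\le r_1\le r_2$ and $12/11\le r_2\le5/4$. The ellipse $E_s$ is $E(r_1,s/r_1)$, and its transpose is $E(r_2,s/r_2)$. The preceding lemmas thus apply to both rows and columns. At $s=\pm s_0$ we have $r_1=r_2=2/\sqrt3$, which is the hexagonal lattice.

We need two further facts:

$$|s|\le\tfrac12\ \Longrightarrow\ r_1\le1,\ \text{ and }\ r_1=\tfrac{11}{12}\ \text{ or }\ r_2=\tfrac54; \tag{7}$$

$$|s|\ge0.47\ \Longrightarrow\ \text{no pattern of }E_s\text{ has a full coset}. \tag{8}$$

The first is immediate. For the second, the quadratic form takes the value $r_1+r_2+2|s|$ on one diagonal of the unit square. For $0.47\le|s|\le1/2$ this is at least $0.976+1.25+0.94$, and for $|s|\ge1/2$ it is at least $\sqrt5+1$. Both numbers exceed $4\lambda^2=3.152$.

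**Proposition 10.** *The following holds for all sufficiently small $\eta>0$. Let $\phi=\alpha$ and $r\in[11/12,5/4]$, or let $\phi=\beta_r$ and $r\in[12/11,5/4]$. Then the part of $\{(i+\eta\phi(j),j)\}$ in any upper or lower half-plane is determining on $E(r,\theta)$, for every $\theta\in\mathbb R$. It is also determining on $E_{\pm s_0}$, even if $\eta$ is replaced by any number in $[0,\eta]$.*

*Proof.* A substitution $x\mapsto x+ly$ with $l\in\mathbb Z$ preserves the set and the half-plane, and reduces us to $|\theta|\le1/2$. Apply Lemmas 7 and 8 to each of the finitely many patterns, and then apply Lemma 9. For the last assertion, the hypothesis of Lemma 8 is vacuous by (8). $\square$

The next proposition exchanges a row slide for a column slide. Its parameter set is

$$\Pi=\{(s,\tau,m):\ |s|\le s_0,\ |\tau|\le1,\ 0\le m\le1,\ \ m=1\text{ if }|s|\le1/2\}.$$

**Proposition 11.** *Fix a sign $\varsigma=\pm1$. For every sufficiently small $\eta>0$ there is a continuous family of real periodic functions $v_\zeta=O(\eta)$, $\zeta=(s,\tau,m)\in\Pi$, such that $\mu_{v_\zeta}$ is exact and determining on $E_s$. It satisfies $v_\zeta=0$ if $m=0$, and*

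$$v_\zeta=(0,\ \eta m\alpha(j),\ 0)\quad\text{if }\tau=-1,\qquad v_\zeta=(0,\ 0,\ \varsigma\eta m\beta_{r_2(s)}(i))\quad\text{if }\tau=1.$$

*Proof.* As $\tau$ runs from $-1$ to $1$, let $(m_1,\kappa_0,m_2)$ traverse the polygonal path

$$(1,0,0)\to(1,1,0)\to(1,1,1)\to(0,1,1).$$

Let $\kappa_1(s)\in[0,1]$ be continuous, equal to $1$ for $|s|\le0.48$ and to $0$ for $|s|\ge0.49$. With $r_2=r_2(s)$, define

$$P=1+\kappa_0\kappa_1(p_{r_2}-1),\qquad v^0=(\rho,a,b)=m\big(m_1P'(i)\alpha(j),\ m_1P(i)\alpha(j),\ \varsigma m_2\beta_{r_2}(i)\big).$$

We shall find $v_\zeta=\eta v^0+O(\eta^2)$.

Fix $\bar\zeta\in\Pi$ with first coordinate $\bar s$. Put $A=\Gamma\cap E_{\bar s}$ and $\bar r=r_1(\bar s)$. Regard $F$ as taking values in the dual of the real polynomials in $\mathcal T(A)$. On a sufficiently small compact neighborhood $U$ of $\bar\zeta$, the following hold.

1. We have $\Gamma\cap E_s\subset A$, since the ellipses are closed.
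2. If $|\bar s|>0.49$, then $P=1$. Otherwise, the frequencies of $c_{r_2}$ and $p_{r_2}$ are smaller in modulus than $S(\bar r)$ and $W(\bar r)$, respectively. This follows from (6), (7) and Lemma 7(c).
3. If $A$ has a full coset, then $m=\kappa_1=1$ by (8). Hence $ab=\varsigma m_1m_2\,c_{r_2}(i)\alpha(j)$. Since $m_1=1$ or $m_2=1$, Lemma 7 and openness show that $a$ is row-effective or $b$ is column-effective for $A$.

We have $F(0)=0$. The linear term of $F(\eta v^0)f$ has coefficient

$$\langle\rho f+af_x+bf_y\rangle=mm_1\langle\alpha(j)\,\partial_x(Pf)\rangle+\varsigma mm_2\langle\beta_{r_2}(i)f_y\rangle.$$

By item 2 and Lemma 5(b), the horizontal frequencies of $Pf$ lie in $(-1,1)$. So do the vertical frequencies of $f$. Both means therefore vanish.

The quadratic term has coefficient

$$Bf=\big\langle\rho(af_x+bf_y)+\tfrac12a^2f_{xx}+abf_{xy}+\tfrac12b^2f_{yy}\big\rangle.$$

The range of $DF(0)$ is the annihilator of the polynomials with double zeros on $\mathbb Z^2$. For such a polynomial, Lemma 5(d) gives $Bf=\langle abh\rangle$. The horizontal frequencies of $h$ are at distance at least $S(\bar r)$ from $\mathbb Z$, while those of $ab$ are closer, by items 2 and 3. So $Bf=0$. It follows that $B=DF(0)v^1$ for some $v^1$ that is bounded on $U$.

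Put $J=DF(\eta v^0)$. By item 3 and Lemma 8, $J$ is surjective, and its Moore–Penrose inverse $J^+$ has norm $O(1/\eta)$ and is continuous on $U$. Moreover, $F(\eta v^0)=\eta^2Jv^1+O(\eta^3)$. Since $J^+J$ is an orthogonal projection,

$$J^+F(\eta v^0)=O(\eta^2). \tag{9}$$

Cover $\Pi$ by the interiors of finitely many such neighborhoods. Let $F_l$ and $J_l$ be the corresponding maps, and let $\chi_l$ be a subordinate partition of unity. Consider

$$T(v)=-\sum_l\chi_l(\zeta)\,J_l^+\big[F_l(\eta v^0+v)-J_lv\big].$$

By (9), $\|T(0)\|\le C\eta^2$. On the ball $\|v\|\le2C\eta^2$, the Lipschitz constant of $T$ is $O(\eta)$. So $T$ has a unique fixed point $v$ in this ball, and it depends continuously on $\zeta$. Set $v_\zeta=\eta v^0+v$.

Apply $DF(\eta v^0)$ to the equation $v=T(v)$, and evaluate at $f\in\mathcal T(\Gamma\cap E_s)$. By item 1 and $J_lJ_l^+=I$, the result is $F(v_\zeta)f=0$. This proves exactness.

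If $\tau=\pm1$ or $m=0$, then $\eta v^0$ is a slide. All $F_l(\eta v^0)$ vanish in that case, so $v=0$, and $v_\zeta$ has the stated form.

Finally, let $A$ be any pattern. If it has a full coset, it occurs only for $|s|<0.47$, where $m=1$ and $\max(m_1,m_2)=1$. By Lemma 7, the pairs $(a,b)$ at the parameters where $A$ occurs lie in a compact set as in Lemma 8. The same is trivially true if $A$ has no full coset. There are finitely many patterns, so Lemmas 8 and 9 show that $\mu_{v_\zeta}$ is determining on $E_s$ for small $\eta$. $\square$

## 4 A construction on the sphere

Write $z=(z_1,z_2,z_3)\in\mathbb S^2$, with indices modulo $3$. The spherical cube has six faces

$$\Phi_k^\pm=\{z:\ \pm z_k=\max_l|z_l|\}.$$

On $\Phi_k^\pm$, the rows will be level curves of $z_{k+1}$. This resembles the panels of a volleyball. We describe the construction on the faces $\Phi_3^\pm$ and on the edges $|z_1|=|z_3|$. The other faces and edges are treated by cyclic permutation of the coordinates.

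Define a continuous even function $r$ on $[-1,1]$ by

$$r(s)=r_2(s),\qquad r\big(\sqrt{(1-s^2)/2}\,\big)=r_1(s)\qquad(0\le s\le s_0),$$

and let it be constant on $[1/\sqrt2,1]$. Let $G_0$ be odd, with $G_0'(s)=\sqrt{r(s)/(1-s^2)}$.

On the sphere, $|\nabla z_l|^2=1-z_l^2$ and $\nabla z_1\cdot\nabla z_2=-z_1z_2$. On an edge $|z_1|=|z_3|$ we also have $(1-z_1^2)(1-z_2^2)=(1+z_2^2)z_1^2$. Hence the gradients of $G_0(z_2)$ and $G_0(z_1)$ on this edge have Gram matrix

$$\begin{pmatrix}r_2(s)&s\\ s&r_1(s)\end{pmatrix},\qquad s=-z_2\operatorname{sgn}z_1. \tag{10}$$

This is the matrix defining $E_s$, and its determinant is $1$.

Fix small $\delta,\eta>0$, and let $N$ be large. Constants in $O(\delta)$ and $O(\eta)$ are absolute. All neighborhoods and cutoff functions may depend on $\delta$, but not on $N$.

**Construction of the initial rule**

**Step 1: A lattice near the edges.** Choose a smooth odd function $G$ on $[-0.9,0.9]$ such that $|G'/G_0'-1|\le\delta$ and $G'(s)$ is a constant multiple of $s$ near $s_0$. Since $\sum z_l^2=1$, near every vertex we have

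$$G(|z_1|)+G(|z_2|)+G(|z_3|)=3G(s_0). \tag{11}$$

Choose $R=\sqrt{N/4\pi}+O(1)$ with $3RG(s_0)\in\mathbb Z$. Near an edge $|z_1|=|z_3|$, let $\Lambda$ consist of the points at which

$$(i,j)=R\,(G(z_2),G(z_1))\in\mathbb Z^2. \tag{12}$$

By (11), the three definitions near a vertex agree. Thus $\Lambda$ is defined in a neighborhood of the union of the edges. If this neighborhood is small, the Gram matrix of the chart $(G(z_2),G(z_1))$ is within $O(\delta)$ of (10).

**Step 2: Rows in the faces.** The level curves of $z_1$ cross $\Phi_3^\pm$ in arcs, which we orient by increasing $z_2$. Let $\varpi_0$ be the one-form along these arcs for which the area element is $\varpi_0\,dG(z_1)$.

Near the initial and terminal ends of an arc $RG(z_1)=j\in\mathbb Z$, the set $\Lambda$ is given by $R\psi_-\in\mathbb Z$ and $R\psi_+\in\mathbb Z$, respectively, where

$$\psi_\pm=G(z_2)\quad\text{if }|z_1|\ge s_0,\qquad \psi_\pm=\mp G(|z_3|)\quad\text{if }|z_1|<s_0.$$

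Along the arcs, $d\psi_\pm=(1+O(\delta))\varpi_0$ near the boundary of the face. By (11), the two expressions for $d\psi_\pm$ agree near the vertices. Using a cutoff, choose a smooth form $\varpi=(1+O(\delta))\varpi_0$ that equals $d\psi_\pm$ near the boundary.

On each of the three bands separated by $z_1=\pm s_0$, let $\Psi$ be the primitive of $\varpi$ along the arcs that equals $\psi_-$ near their initial ends. Near the terminal ends, $\Psi=\psi_++D(z_1)$, where $D$ is smooth on each band. On the short arcs with $|z_1|$ close to $1/\sqrt2$ we have $\Psi=G(z_2)$, and there we put $\psi=\Psi$.

On the remaining arcs, take a smooth function $\chi$ equal to $0$ near the initial ends and $1$ near the terminal ends. Cut the bands along arcs into finitely many narrow strips. On each strip put

$$\psi=\Psi+(D_0-D(z_1))\,\chi,$$

where $D_0\in R^{-1}\mathbb Z$ is within $1/R$ of a value of $D$ on that strip. If the strips are narrow and $R$ is large, then $d\psi=(1+O(\delta))\varpi_0$ along the arcs.

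The nodes in the face are the points with $(i,j)=R(\psi,G(z_1))\in\mathbb Z^2$. Near the ends of the arcs, $\psi-\psi_\pm\in R^{-1}\mathbb Z$. The nodes therefore agree with $\Lambda$ in a fixed neighborhood of the edges.

**Step 3: The number of nodes.** There are now $(1+O(\delta))N$ nodes. Fix a smooth function $\chi_0(z_2)$, independent of $\delta$, equal to $0$ for $z_2\le-1/4$ and $1$ for $z_2\ge1/4$.

In one face, consider the rows with $|z_1|\le1/2$. Their number is comparable to $R$. Adding $(l/R)\chi_0$ to $\psi$ on such a row changes its number of nodes by the integer $l$. For a suitable $l=O(\delta R)$, using $l+1$ on an initial block of these rows and $l$ on the rest gives exactly $N$ nodes.

This makes at most three further cuts. On each strip, $\psi$ remains bounded in $C^2$ as $N\to\infty$, and the chart $(\psi,G(z_1))$ has absolute Jacobian $1+O(\delta)$. The nodes still agree with $\Lambda$ in a fixed neighborhood $U$ of the edges.

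**Step 4: Displacement.** Choose open caps $V'\Subset V\subset U$ about each vertex. Take them so small that the Gram matrices of all the charts in $V$ are within $O(\delta)$ of (10) with $s=\pm s_0$. Let $m:\mathbb S^2\to[0,1]$ be continuous, equal to $0$ on the caps $V'$ and to $1$ outside the caps $V$.

Along each edge $|z_1|=|z_3|$, take the zone

$$Z=\{|z_2|\le s_1,\ |\tau|\le1\},\qquad\tau=(|z_1|-|z_3|)/\delta'.$$

Choose $s_1<s_0$ close to $s_0$, and then $\delta'$ small, so that the following hold:

- the twelve zones are disjoint and lie in $U$;
- their ends, and the parts of the edges outside them, lie in the caps $V'$;
- $|z_1|>s_0$ on $Z$.

Since the caps are small, $(s,\tau,m)\in\Pi$ on $Z$, with $s$ as in (10).

For a node in $Z$ with coordinates (12), let $(\rho,a,b)=v_{(s,\tau,m)}(i,j)$ be given by Proposition 11, with the parameters evaluated at that node. Move the node to the point with coordinates $(i+a,j+b)$.

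For a node outside the zones, put $\rho=0$ and move it along its row to $R\psi=i+\eta m\phi(j)$. Here $\phi=\alpha$ if $|z_1|\ge s_0$, and $\phi=\beta_{r(z_1)}$ if $|z_1|<s_0$.

These prescriptions agree on the boundary of $Z$. At its ends, $m=0$. On the side $\tau=-1$, both give the row slide $\eta m\alpha(j)$. The side $\tau=1$ lies in a face $\Phi_1^\pm$, whose rows are the columns of (12). There the face prescription is the column slide $\pm\eta m\beta_{r_2(s)}(i)$. The sign is constant along the edge, and we take it as $\varsigma$.

**Step 5: Weights.** Dilate the nodes to $\mathbb S_R$. Give each node the weight $(1+\rho)/\mathcal J$, where $\mathcal J$ is the absolute Jacobian of its chart at the undisplaced point of $\mathbb S^2$. Charts that overlap near the edges give the same value of $\mathcal J$. Call the resulting measure $\mu_N$.

**Proposition 12.** *Let $0<\lambda_1<\lambda$, and let $\delta$ and $\eta$ be sufficiently small. For large $N$, the measure $\mu_N$ is a configuration with $N$ nodes and weights $1+O(\delta+\eta)$. Its separation is at least $\sqrt{0.8}-O(\delta+\eta)$, and its covering radius is at most $\frac12\sqrt{2.05}+O(\delta+\eta)$. Every local limit of $\mu_N$ is exact and determining on $D_{\lambda_1}$.*

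*Proof.* The assertions about the weights and the number of nodes follow from the construction. Consider centers on $\mathbb S_R$ whose projections converge to $z\in\mathbb S^2$. Pass to a subsequence along which the rescaled charts converge to affine maps, with translations taken modulo $q$.

Suppose first that $z$ lies in a zone or in a cap $V'$. The parameters in Step 4 are continuous, and the prescriptions agree on the boundaries of the zones. So the limit is an affine image of some $\mu_{v_\zeta}$, with weights scaled by the area factor. In $V'$ we may take $v_\zeta=0$ and $s=\pm s_0$.

The Gram matrix is within $O(\delta)$ of (10). Hence the disc $D_{\lambda_1}$, expressed in the frequency coordinates of the chart, lies in $E_s$. Proposition 11 gives both properties.

Otherwise, $z$ is interior to a face, say $\Phi_3^\pm$. Put $r=r(z_1)$. The limit is supported on equally spaced parallel lines, with spacing $(1+O(\delta))r^{-1/2}$. Each line carries an arithmetic progression with step $(1+O(\delta))r^{1/2}$. The offset and the step may change at a cut, but each weight is the product of the line spacing and the step on its own line.

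Both spacings are less than $1/\lambda_1$, because $r^{\pm1/2}\le\sqrt{5/4}<1/\lambda$. Poisson summation along each line, and then across the lines, proves exactness on $D_{\lambda_1}$.

The number of cuts is bounded. After passing to a further subsequence, all lines in some half-plane therefore come from a single strip. On that half-plane, the limit is an affine image of the slide $\{(i+\eta m(z)\phi(j),j)\}$. The Gram form of its chart is

$$\mathcal J^2\xi_1^2/r'+r'(\xi_2+\theta\xi_1)^2,\qquad r'=(1+O(\delta))r,\quad\mathcal J=1+O(\delta),$$

for some real $\theta$. In these coordinates, $D_{\lambda_1}$ lies in $E(r,\theta)$. If $m(z)<1$, then $z$ lies in a cap $V$, and the disc also lies in one of $E_{\pm s_0}$. In either case, Proposition 10 shows that this half of the limit is already determining.

Finally, in both cases the limit is within $O(\eta)$ of a system of rows with spacing $(1+O(\delta))r^{-1/2}$ and steps $(1+O(\delta))r^{1/2}$, for some $r\in[11/12,5/4]$. Since $\min(r,1/r)\ge0.8$ and $r+1/r\le2.05$, the bounds on separation and covering radius follow. $\square$

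*Proof of Theorem 1.* We have $0.404\cdot0.788=0.318352>1/\pi$. So we can fix $\lambda_0<\lambda_1<\lambda$ with $0.404\,\pi\lambda_0^2>1$. Since $2\pi R=\sqrt{\pi N}+O(1)$, for all large $N$ we have

$$\lfloor2\pi\lambda_0R\rfloor\ge\sqrt{N/0.404}.$$

Given $\epsilon$, choose $\delta$ and $\eta$ small. By Proposition 12, Theorem 4 applies to the sequence $\mu_N$. For all large $N$ and all sufficiently small $\|g\|_\infty$, it gives a rule that is exact in every degree $t\le\sqrt{N/0.404}$ and has a surjective Jacobian.

Scale this rule back to $\mathbb S^2$. Its weights are

$$\frac{4\pi}N\big(1+O(\delta+\eta)\big),$$

so they satisfy (2) strictly. The bounds in (a) follow from $\sqrt{0.8\cdot4\pi}>3.17$ and $\frac12\sqrt{2.05\cdot4\pi}<2.54$. Finally, choose $t_0$ so that every $N\ge0.404\,t_0^2$ is large enough for these arguments. $\square$

*Proof of Corollary 2.* For (a), apply Theorem 1 with $\epsilon$ tending to zero sufficiently slowly as $t\to\infty$.

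For (b), fix $t$ and $N$ with $2N<t(t+2)$. The moments of degrees $1,\dots,t$ of equal-weight rules with $N$ nodes form the smooth image of $(\mathbb S^2)^N$ in $\mathbb R^{t(t+2)}$. This image is compact and has measure zero.

The map that sends a continuous function $g$ of mean zero to its moments of these degrees is linear, continuous and surjective, and hence open. The functions $g$ for which $(1+g)\,d\omega$ admits such a rule therefore form a closed nowhere dense set. By Baire's theorem, there are arbitrarily small $g$ outside these sets for all pairs $(t,N)$. Theorem 1 applies to every such $g$ with $\|g\|_\infty\le\epsilon'$. $\square$

By Theorem 1(b), the zeros of the least squares residual for (1)–(2) form, near the constructed design, a smooth manifold of dimension $3N-(t+1)^2$ on which the box constraints are inactive. The coefficient $0.404$ comes from Lemma 5(a) and the inequalities (6), and we do not expect it to be optimal. The argument does not decide whether $(1/3+o(1))t^2$ points suffice for every $\epsilon>0$. It also does not settle the Hardin–Sloane conjecture for $\epsilon=0$.
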